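# How many components can a subsampled method leave out? Nearly tight bounds for nonconvex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how close to stationarity a method can bring a nonconvex sum of $N$ components if it never differentiates $k$ of them. We assume Lipschitz component Hessians, bounded gradient deviations and a bounded initial gap, with the three constants fixed. For randomized methods whose oracle budget is a sufficiently large polynomial in $N$, and in the worst case over the dimension, the optimal gradient norm is

$$\min\left\{\frac kN,\ \Big(\frac1{N-k}-\frac1N\Big)^{1/3}\right\}$$

up to one logarithmic factor. A subsampled cubic regularization method attains this bound, also for composite problems. The lower bound allows adaptive sampling, sample reuse and exact function values of all $N$ components. In particular, for $k\le\sqrt N$, such methods gain at most a logarithmic factor over discarding $k$ arbitrary components. If the function deviations are also bounded and $k\le N/4$, a near-global minimizer of the subsampled objective improves the accuracy to $\mathcal O(k^{2/3}/N)$. At $k=\lfloor\sqrt N\rfloor$, matching this in every dimension takes $\exp(\Omega(N^{1/6}))$ oracle calls.

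**Keywords:** Cubic regularization, Subsampling, Finite-sum optimization, Sample complexity, Lower bounds.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where the $f_i$ are of class $C^2$ and may be nonconvex, and $h$ is proper, closed and convex. We measure stationarity by $\Gamma(x):=\operatorname{dist}(0,\nabla f(x)+\partial h(x))$.

Subsampled versions of the cubic regularization method [15] replace $f$ and its derivatives by averages over some of the components; see, e.g., [4, 12, 14]. Gonçalves [12] allows different samples for the function, the gradient and the Hessian. Assuming only that the function errors are small on average, he bounds the number of iterations needed to make the *subsampled* residual small. Stationarity for (1) itself is obtained there under the further hypothesis that the gradient errors vanish, and the samples are expected to grow until they cover all the data. This leaves a basic question: how much of the data can a method avoid differentiating altogether?

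There are two classical benchmarks [11]. Suppose that $k$ components are left out, and let

$$V:=\frac1{N-k}-\frac1N.\tag{2}$$

An arbitrary omission changes the gradient by $\mathcal O(k/N)$ at every point. A random omission changes it by only $\mathcal O(V^{1/2})$ at a point fixed in advance. The output of a method depends on the sample, so the second estimate does not apply to it.

Lower bounds on oracle complexity do not settle the question. The bounds for finite sums [7, 21] and for stochastic problems [1, 2] count calls. So does the recent bound of Chen et al. [5], which permits sample reuse but charges for it. None of them excludes a method that makes many calls to few components. Foster et al. [10] count distinct samples, but treat convex problems.

We show that the answer is $\min\{k/N,V^{1/3}\}$, up to a logarithmic factor, when the problem constants are fixed, the oracle budget is a sufficiently large polynomial in $N$, and the dimension is unrestricted. For a target accuracy $\varepsilon$ this gives three regimes, stated up to logarithms.

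| Size of the sum | Components that can be left out |
|---|---|
| $N\le\varepsilon^{-2}$ | $\varepsilon N$, as with an arbitrary omission |
| $\varepsilon^{-2}\le N\le\varepsilon^{-3}$ | $\varepsilon^3N^2$ |
| $N\ge\varepsilon^{-3}$ | all but $\varepsilon^{-3}$ |

The main result is the lower bound, and its main difficulty lies in the first two regimes. There the method has seen almost all the data, and the few remaining components, which it chooses itself, must still prevent stationarity. We also show that the bound fails without a limit on the number of calls.

Several ingredients come from earlier work. Our algorithm combines the recursive gradient estimator of [8, 16] with corrected surrogate steps in the spirit of [19]. The lower bound uses the fact that an accurate estimate of a high-dimensional mean identifies some of the samples behind it [3, 6]. Repeatedly disabling the identified samples is an idea from adaptive data analysis [13, 20]. Smooth encodings of local search and alternating copies of a state are familiar from [9, 18], and our encoding maps are random Fourier features [17].

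Section 2 states the method and the results, and Subsections 2.1–2.3 contain the proofs. Section 3 discusses what remains open.

## 2 The method and the complexity bounds

Let $1\le k<N$ and $[N]:=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants whose values may change. Norms are Euclidean or the induced operator norms. For given $L,\sigma,\Delta>0$ we assume:

**(A1)** Each $\nabla^2f_i$ is $L$-Lipschitz continuous.

**(A2)** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.

**(A3)** The initial point satisfies $F(x_0)-\inf F\le\Delta$.

We write $\delta:=\Delta L^{1/2}\sigma^{-3/2}$ and $\bar\delta:=\min\{1,\delta\}$.

The method sets aside a reserve of components and opens part of it gradually.

**Algorithm 1** *(cubic regularization with a reserve)*

**S0.** Fix $\mathcal R\subset[N]$ with $|\mathcal R|=\min\{2k,N\}$ and an index $i_0\in\mathcal R$. Set

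$$q:=\frac{|\mathcal R|}N,\quad M:=|\mathcal R|-k,\quad G:=2q\sigma,\quad \mu:=3q\sqrt{\sigma L},$$

$$\tilde f:=\frac1N\sum_{i\notin\mathcal R}f_i+qf_{i_0},\qquad \phi_i:=q(f_i-f_{i_0})\quad(i\in\mathcal R),$$

$$b:=\Big\lfloor\min\Big\{\Big(\frac{G^2M}{\mu\Delta}\Big)^{1/3},\Big(\frac M2\Big)^{1/2}\Big\}\Big\rfloor .$$

Let $T:=b\lfloor M/(2b^2)\rfloor$ if $b\ge1$, and $T:=\lceil\mu\Delta/G^2\rceil$ otherwise. Set $t:=0$.

**S1.** Compute $g_t$ as follows, drawing indices independently and uniformly from $\mathcal R$.

- If $b=0$, set $g_t:=0$.
- If $b\ge1$ divides $t$, let $g_t$ be the average of $\nabla\phi_i(x_t)$ over $b^2$ draws.
- Otherwise, let $g_t$ be $g_{t-1}$ plus the average of $\nabla\phi_i(x_t)-\nabla\phi_i(x_{t-1})$ over $b$ draws.

**S2.** Let $p_t(x):=\tilde f(x)+\langle g_t,x-x_t\rangle+2\mu\|x-x_t\|^2$. Starting from $z:=x_t$, repeatedly compute

$$s\in\operatorname*{argmin}_{s}\ \langle\nabla p_t(z),s\rangle+\tfrac12\langle\nabla^2p_t(z)s,s\rangle+\tfrac L3\|s\|^3+h(z+s)$$

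and set $z:=z+s$, until $\frac32L\|s\|^2\le\sigma/N$.

**S3.** Set $x_{t+1}:=z$ and $t:=t+1$. If $t<T$, go to S1. Otherwise return $\bar x$ drawn uniformly from $x_1,\dots,x_T$.

**Theorem 1** *Assume (A1)–(A3). Algorithm 1 accesses at most $N-k$ distinct components and evaluates at most $CN^4(1+\delta)$ component gradients and Hessians. Its output satisfies*

$$\mathbb E\,\Gamma(\bar x)\le C\sigma\min\Big\{\frac kN,\ V^{1/2}+(\delta V)^{1/3}\Big\}.\tag{3}$$

For the lower bound we allow a stronger oracle. A *call* with input $(i,x)$ returns the derivatives of all orders of $f_i$ at $x$, together with all the values $f_1(x),\dots,f_N(x)$. A *$(k,Q)$-method* is a randomized algorithm that, in every dimension, makes at most $Q$ calls with at most $N-k$ distinct indices and then returns a point $\bar x$. Indices and points may be chosen adaptively, and $\bar x$ need not have been queried.

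**Theorem 2** *Let $L,\sigma,\Delta>0$ and $Q\ge1$. For every $(k,Q)$-method there is an instance of (1) with $h\equiv0$, $x_0=0$ and $n\le(NQ)^C$ that satisfies (A1)–(A3) and*

$$|f_i(x)-f(x)|\le\sigma^{3/2}L^{-1/2}\quad\text{for all }i\text{ and }x,\tag{4}$$

*and on which, with probability at least $9/10$,*

$$\|\nabla f(\bar x)\|\ge\frac{c\,\sigma\rho}{\ln(NQ)},\qquad \rho:=\min\Big\{\frac kN,\ (\bar\delta V)^{1/3},\ \frac{\bar\delta}{\ln(eN/k)}\Big\}.\tag{5}$$

**Remark 1** (i) We have $V<1$ and $(k/N)\ln(eN/k)\le1$, so $\rho\ge\bar\delta\min\{k/N,V^{1/3}\}$. For fixed $L,\sigma,\Delta$, the bounds (3) and (5) therefore agree up to a factor $\mathcal O(\ln(NQ))$ for every $k$. They also agree in their dependence on $L,\sigma,\Delta$ when $V^{1/2}\ln^{3/2}(eN/k)\le\delta\le1$.

(ii) If $k\le\sqrt N$, then $k/N\le V^{1/3}$. The deterministic error bound for an arbitrary omission is then optimal up to the logarithm.

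(iii) The oracle supplies exact function values, which corresponds to $\nu_t=0$ in the notation of [12]. Thus no control of the function errors lets the gradient and Hessian samples cover less of the data than (5) allows.

**Corollary 3** *Fix $L,\sigma,\Delta$. There are $c',C'>0$, depending only on these constants, such that the following hold for all $\varepsilon\in(0,1)$.*

*(a) Under (A1)–(A3), Algorithm 1 achieves $\mathbb E\,\Gamma(\bar x)\le\varepsilon$ if $k\le\min\{N/2,\ c'(\varepsilon N+\varepsilon^3N^2)\}$, and also if $N-k\ge C'\varepsilon^{-3}$.*

*(b) If a $(k,Q)$-method achieves $\mathbb E\,\Gamma(\bar x)\le\varepsilon$ on all instances satisfying (A1)–(A3), then $k\le C'(\varepsilon N+\varepsilon^3N^2)\ln^3(NQ)$.*

In the global oracle model of [10], each accessed component is revealed as a whole function. In that model one can do polynomially better.

**Corollary 4** *Assume (A1), (A2), (4), $\inf F>-\infty$ and $k\le N/4$. Let $\nu:=\sigma^{3/2}L^{-1/2}$, and let $f_{\mathcal S}$ be the average of the components outside $\mathcal R$. Start Algorithm 1, with $\Delta:=9k\nu/N$, at a point that minimizes $f_{\mathcal S}+h$ to within $k\nu/N$. Then at least $k$ components are never accessed, and*

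$$\mathbb E\,\Gamma(\bar x)\le C\sigma k^{2/3}/N.$$

*For large $N$ and $k=\lfloor\sqrt N\rfloor$, any $(k,Q)$-method that attains this accuracy on all such instances with initial gap at most $\nu$ has $Q\ge\exp(cN^{1/6})$.*

### 2.1 Proof of Theorem 1

By (A1) and (A2), $\|\nabla\phi_i\|\le G$ and $\nabla^2\phi_i$ is $2qL$-Lipschitz. A central difference with step $t>0$ gives $\|\nabla^2\phi_i\|\le G/t+qLt$. Minimizing over $t$ yields $\|\nabla^2\phi_i\|\le\mu$. The same bounds hold for $\phi:=f-\tilde f$, which is the average of the $\phi_i$.

Put $e_t:=g_t-\nabla\phi(x_t)$, $s_t:=x_{t+1}-x_t$, $P_t:=p_t+h$ and $\bar b:=\max\{b,1\}$. The descent lemma for $\phi$ and Young's inequality give, for every $x$,

$$F(x)-F(x_t)\le P_t(x)-P_t(x_t)-\mu\|x-x_t\|^2+\frac{\|e_t\|^2}{2\mu}.\tag{6}$$

In particular, $P_t$ is bounded below. Since $\nabla^2p_t$ is $L$-Lipschitz, each step in S2 decreases $P_t$ by at least $L\|s\|^3/6$ and produces a point with $\operatorname{dist}(0,\nabla p_t+\partial h)\le\frac32L\|s\|^2$. Hence S2 terminates, $P_t(x_{t+1})\le P_t(x_t)$, and

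$$\Gamma(x_{t+1})\le\sigma/N+\|e_t\|+5\mu\|s_t\|.\tag{7}$$

Let $\mathsf e$ and $\mathsf s$ be the averages over $t<T$ of $\mathbb E\|e_t\|^2$ and $\mu^2\mathbb E\|s_t\|^2$. If $b\ge1$, then $\mathbb E\|e_t\|^2\le G^2/b^2$ at multiples of $b$. At the other indices,

$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+\frac{\mu^2}b\,\mathbb E\|s_{t-1}\|^2.$$

If $b=0$, then $\|e_t\|\le G$. Summing these estimates and (6), we obtain

$$\mathsf e\le G^2/\bar b^2+\mathsf s,\qquad \mathsf s\le\mu\Delta/T+\mathsf e/2.$$

For $b\ge1$ we have $T\ge M/(4b)$ and $b^3\le G^2M/(\mu\Delta)$. So $\mu\Delta/T\le4G^2/\bar b^2$, which also holds for $b=0$. It follows that $\mathsf s\le9G^2/\bar b^2$ and $\mathsf e\le10G^2/\bar b^2$. By (7),

$$\mathbb E\,\Gamma(\bar x)\le\frac\sigma N+\frac{19G}{\bar b}\le\frac\sigma N+C\min\Big\{G,\ \frac G{\sqrt M}+\Big(\frac{G\mu\Delta}M\Big)^{1/3}\Big\}.$$

Now $q\le2k/N$, $q^2/M\le4V$, $G\mu\Delta=6q^2\sigma^3\delta$ and $1/N\le V^{1/2}$. This proves (3).

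If $b\ge1$, each group of $b$ iterations makes at most $2b^2-1$ draws. So for any $b$ at most $M$ members of $\mathcal R$ are accessed, including $i_0$, and at least $k$ are not.

Finally, $\|e_t\|\le2\bar bG$ always. By (6), the decreases of the functions $P_t$ add up to at most

$$\Delta+2T\bar b^2G^2/\mu\le C(\delta+N^{3/2})\,\sigma^{3/2}L^{-1/2}.$$

Each nonfinal step in S2 contributes at least $cN^{-3/2}\sigma^{3/2}L^{-1/2}$, and $T\le N(1+\delta)$. There are thus at most $CN^3(1+\delta)$ cubic steps, each using at most $N$ components. □

### 2.2 Proof of Theorem 2

The hard function runs a loop, driven by a periodic clock variable. Each component has a secret key, and presenting the key disables the component. In each period, the active components jointly define a vector that a stationary point must estimate. An accurate estimate is correlated with the noise of some components that were used to compute it. The function detects them, releases their keys, and decreases.

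A method cannot obtain the keys of components that it has not differentiated. At least $k$ components therefore stay active, and the function is still decreasing along the loop at every point the method can find.

We first work at unit scale. Let $C_0$ be a sufficiently large absolute integer, and put

$$W:=C_0NQ,\qquad d:=W^5,\qquad \tau:=\frac1{1000N}.$$

Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. We call a smooth map *tame* if its derivatives of orders one to three are bounded by an absolute constant.

The first lemma stores a large ball inside the unit sphere.

**Lemma 5** *There is an absolute constant $r\in(0,1)$ with the following property. For every $m\ge1$ and $K\ge4$ there are $m'\le Cm^9\ln(mK)$, an open set $\mathcal T\subset\mathbb R^{m'}$, and tame maps*

$$\mathsf E:\mathbb R^m\to\mathbb R^{m'},\qquad \mathsf D:\mathcal T\to\mathbb R^m,\qquad \zeta_0,\zeta_1:\mathbb R^{m'}\to[0,1],$$

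*such that $\|\mathsf E\|=1$, $\|\mathsf D\|\le4K$, the functions $\zeta_0,\zeta_1$ have compact support in $\mathcal T$, and:*

*(a) if $\|p\|\le2K$ and $\|y-\mathsf E(p)\|\le r$, then $\zeta_1(y)=1$ and $\|\mathsf D(y)-p\|\le\|y-\mathsf E(p)\|/r$;*

*(b) if $\|p\|\le K$ and $\|y-\mathsf E(p)\|\le r/4$, then $\zeta_0(y)=1$;*

*(c) if $\zeta_0(y)>0$, then $\|\mathsf D(y)\|\le2K$ and $\|y-\mathsf E(\mathsf D(y))\|\le r/2$.*

*Proof* Let $\xi$ be uniform on $[-1,1]^m$. For unit vectors $e$ we have $\mathbb E\langle\xi,e\rangle^2=1/3$ and $\mathbb E\langle\xi,e\rangle^8\le105$. Also,

$$\mathbb E\cos\langle\xi,p\rangle=\prod_j\frac{\sin p_j}{p_j}\le1-c\min\{1,\|p\|^2\}.$$

The three integrands are bounded by $m^4$ and are $8m^4$-Lipschitz in $e$ or $p$. Hoeffding's inequality on a net therefore gives points $\xi_1,\dots,\xi_I$, with $I\le Cm^9\ln(mK)$, whose averages approximate these expectations to a prescribed absolute accuracy, uniformly over $\|e\|=1$ and $\|p\|\le8K$. Define

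$$\mathsf E(p):=I^{-1/2}\big(\cos\langle\xi_j,p\rangle,\ \sin\langle\xi_j,p\rangle\big)_{j\le I}.$$

The moment bounds show that the first four derivatives of $\mathsf E$ are bounded by $C$ and that $\|\mathsf E'(p)e\|\ge1/2$. Moreover, for an absolute $c_1\in(0,1)$,

$$\|\mathsf E(p)-\mathsf E(p')\|\ge c_1\min\{1,\|p-p'\|\}\qquad(\|p\|,\|p'\|\le4K).\tag{8}$$

For small $\|p-p'\|$, this follows from $1-\cos t\ge t^2/2-t^4/24$ and the moment bounds. For the other pairs it follows from the cosine estimate.

Take $r<c_1/6$. Let $\mathcal T$ consist of the $y$ with $\|y-\mathsf E(p)\|<3r$ for some $\|p\|\le3K$. For such $y$ and $p$, let $p'$ minimize $\frac12\|\mathsf E(\cdot)-y\|^2$ over the ball of radius $4K$. By (8),

$$\|p'-p\|\le\frac2{c_1}\|y-\mathsf E(p)\|<\frac{6r}{c_1}.$$

On the ball of radius $6r/c_1$ about $p$, the Hessian of this objective has eigenvalues at least $1/4-Cr\ge1/8$, if $r$ is small. The minimizer $\mathsf D(y):=p'$ is thus unique and interior. The implicit function theorem, applied to $\mathsf E'(p')^{\top}(\mathsf E(p')-y)=0$, shows that $\mathsf D$ is smooth. Differentiating this identity three times shows that it is tame.

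Finally, let $\zeta_0,\zeta_1$ be fixed smooth functions of $\|y-\mathsf E(\mathsf D(y))\|/r$ and $\|\mathsf D(y)\|/K$, each constant in a variable when that variable is near zero, and extend them by zero outside $\mathcal T$. Let $\zeta_1$ equal $1$ on $[0,1]\times[0,\frac52]$ and vanish outside $[0,2)\times[0,3)$. Let $\zeta_0$ equal $1$ on $[0,\frac14]\times[0,\frac32]$ and vanish outside $[0,\frac12)\times[0,2)$. Then (a)–(c) hold. □

We call these maps an *$(m,K)$-code*, and we set $\mathsf D:=0$ outside $\mathcal T$.

**The random vectors.** For $j\in[N]$ and $t\in\mathbb R$, define

$$\gamma_j:=\Big(\frac{\rho^2N^2}{\max\{j,k\}^2}+\frac{100}j\Big)^{1/2},\qquad \Psi(t):=\sum_{j=k+1}^N\gamma_j^2\,\chi(t-j+1).$$

The sequence $\gamma_j$ is decreasing and $\gamma_j^2\le101$. The definition of $\rho$ gives

$$\rho\Psi(N)\le\rho^3N^2\Big(\frac1k-\frac1N\Big)+100\rho\ln\frac Nk=\frac{\rho^3}V+100\rho\ln\frac Nk\le101\bar\delta.\tag{9}$$

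For $A\subset[N]$ and $i\in A$, let $u_A$ and $w_{A,i}$ be independent $\mathcal N(0,I_d/d)$ vectors, and set

$$v_{A,i}:=\frac{\rho N}{\max\{|A|,k\}}\Big(u_A+\frac{w_{A,i}}{\gamma_{|A|}}\Big).$$

Here $A$ plays the role of the set of active components. To interpolate between sets, for $\alpha\in\mathbb R^N$ put

$$\beta_A(\alpha):=\prod_{i\in A}\cos\alpha_i\prod_{i\notin A}\sin\alpha_i,$$

so that $\sum_A\beta_A^2=1$. Define the following fields, as functions of $\alpha$:

$$u:=\sum_A\beta_Au_A,\qquad v_i:=\sum_{A\ni i}\beta_Av_{A,i},\qquad w_i:=\sum_{A\ni i}\beta_A\gamma_{|A|}w_{A,i},$$

$$\bar v:=\frac1{\rho N}\sum_{i=1}^Nv_i,\qquad w_B:=\sum_{i\in B}w_i\quad(B\subset[N]).$$

**Lemma 6** *There is an event $\mathcal E$ of probability at least $0.99$ on which the following hold for all $\alpha$, $i$ and $B$.*

*(a) $0.99\le\|u\|\le1.01$ and $\|\bar v\|\le1.02$. The fields $v_i,w_i$ and all their partial derivatives have norm at most $11$.*

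*(b) $\|w_B\|\le0.01+\big(\sum_A\beta_A^2\,|A\cap B|\,\gamma_{|A|}^2\big)^{1/2}$.*

*(c) If $\alpha$ has at least $k$ zero coordinates, then $\|\bar v\|\ge0.99$ and $\|\bar v-u\|\le0.11$.*

*Proof* Let $\Xi$ be one of $u,v_i,\bar v,\bar v-u,w_B$, and put $s_\Xi(\alpha)^2:=\mathbb E\|\Xi(\alpha)\|^2$. Then $s_u^2=1$, $s_{v_i}^2\le2$ and $s_{\bar v}^2\le1.01$. The quantity $s_{w_B}^2$ is the sum in (b), which is at most $101|B|$. In case (c), only sets with $|A|\ge k$ contribute. Since $|A|\gamma_{|A|}^2\ge100$, we get $s_{\bar v}\ge1$ and $s_{\bar v-u}\le0.1$.

Each field satisfies $\partial_j\Xi(\alpha)=\Xi(\alpha+\frac\pi2e_j)$, where $e_j$ is the $j$th coordinate vector. So it suffices to show that $|\,\|\Xi\|-s_\Xi|\le0.01$ everywhere. The same identity shows that $\|\Xi\|$ and $s_\Xi$ are Lipschitz in the $\ell_1$ norm, each with its own supremum as the constant.

Take a $10^{-4}N^{-1/2}$-net of $[0,2\pi]^N$ in that norm, with at most $(CN)^{2N}$ points. At a net point, Gaussian concentration bounds the probability of a deviation above $0.005$ by $2e^{-cd/N}$. A union bound covers all fields and net points. On the resulting event, the Lipschitz property first gives $\sup\|\Xi\|\le12\sqrt N$ and then the required estimate. □

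**The detector.** For $p=(\alpha,a)\in\mathbb R^D$, where $D:=N+d$, let

$$\theta_i(p):=\langle a,w_i(\alpha)\rangle.$$

The derivatives of $\theta_i$ would reveal $w_i$, so we use a randomized approximation.

Consider the $D+1$ cubic grids of side $\varsigma:=W^{-13}$, shifted by $\frac{j\varsigma}{D+1}(1,\dots,1)$ for $j=0,\dots,D$. Each coordinate of a point is closer than $\varsigma/(2D+2)$ to a face in at most one grid. So in some grid the point has at least that distance from all faces.

In every cube, take a product of one-dimensional bumps that is supported in the interior and equals $1$ at that distance from the faces. Divide each such function by the sum of all of them. This gives a smooth partition of unity $\{\psi_g\}$, indexed by the cube centers $g$, whose first three derivatives are bounded by $W^C$. Every point has a neighborhood that meets at most $D+1$ supports.

With independent $\xi_{g,i}$ uniform on $[-1,1]$, define

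$$\Theta_i(p):=\sum_g\psi_g(p)\big(\theta_i(g)+\tau\xi_{g,i}\big),\qquad \operatorname{flag}_i(p):=\chi\big(\Theta_i(p)/\tau-4\big).$$

On $\mathcal E$, if $\|a\|\le16$ and $p\in\operatorname{supp}\psi_g$, then

$$|\theta_i(g)-\theta_i(p)|\le200D\varsigma\le\tau.\tag{10}$$

Hence $|\Theta_i(p)-\theta_i(p)|\le2\tau$, and

$$|\theta_i(p)|\le\tau\ \Rightarrow\ \operatorname{flag}_i=0\text{ near }p,\qquad \operatorname{flag}_i(p)<1\ \Rightarrow\ \theta_i(p)\le7\tau.\tag{11}$$

**Keys and states.** Let the keys $\kappa_1,\dots,\kappa_N$ be independent and uniform on $[0,W^2]$. For $X\in\mathbb R^N$ and $j=1,2,3$, define the windows

$$\operatorname{win}_{j,i}(X):=\chi\big(3j-1-|X_i-\kappa_i|/N\big).$$

They equal $1$ within distances $N,4N,7N$ of the key and vanish beyond $2N,5N,8N$, respectively.

Fix an $(N,W^2\sqrt N)$-code, called the *state code*. For $y$ in its target space and $a\in\mathbb R^d$, put

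$$X(y):=\zeta_1(y)\mathsf D(y),\qquad \alpha_i(y):=\tfrac\pi2\operatorname{win}_{2,i}(X(y)),$$

$$X_i^+(y,a):=\kappa_i\Big[1-\big(1-\operatorname{win}_{3,i}(X(y))\big)\big(1-\operatorname{flag}_i(\alpha(y),a)\big)\Big],$$

$$\Phi(y):=10\rho\,\zeta_0(y)\Big[\Psi\Big(\sum_{i=1}^N\big(1-\operatorname{win}_{1,i}(\mathsf D(y))\big)\Big)-\Psi(N)\Big].$$

Thus $X^+$ keeps the keys already presented and adds those of the flagged components. The potential $\Phi$ decreases as keys are added. It is tame because the windows have width $N$, and (9) gives $-1010\bar\delta\le\Phi\le0$.

On $\mathcal E$, and for $\|a\|\le16$, the first three derivatives of $v_i(\alpha(y))$ and $\mathsf E(X^+(y,a))$ are bounded by $W^C$. Fix an integer $\ell\le C\ln W$ such that $2^\ell$ exceeds this bound.

**Gates.** The variable $x$ consists of a clock $s\in\mathbb R$ and the blocks

$$y^{(0)},\ y^{(1)},\ z_0,\dots,z_\ell,\ a,\ z_0',\dots,z_\ell'.$$

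The first two blocks lie in the target space of the state code, say $\mathbb R^{m_0}$, and $a\in\mathbb R^d$. The $z_j$ lie in the target space of an $(m_0,2^{\ell+2})$-code, and the $z_j'$ in that of a $(d,2^{\ell+2})$-code. We use the same symbols for all three codes, since the block identifies the code. The total dimension is at most $W^C$.

Let $\varrho$ be smooth and nondecreasing, with $\varrho(t)=t$ for $t\le3$ and $\varrho(t)=4$ for $t\ge5$. For any block $z$, write $\hat z:=\varrho(\|z\|)z/\|z\|$. Define the readings

$$\tilde y:=2^{-\ell}\mathsf D(\hat z_\ell),\qquad \tilde a:=2^{-\ell}\mathsf D(\hat z_\ell'),$$

which have norm at most $16$.

Let $J:=2\ell+4$, and write $s=2Jj+t$ with $j\in\mathbb Z$ and $0\le t<2J$. Let $(y,y^+)$ be $(y^{(0)},y^{(1)})$ for even $j$ and $(y^{(1)},y^{(0)})$ for odd $j$. There are $J$ gates, numbered $e=1,\dots,J$ in the following order. Gate $e$ has an output block $x_e$ and a target $g_e$, which depends only on $y$ and on earlier outputs.

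| Output $x_e$ | Target $g_e$ |
|---|---|
| $z_0$ | $\mathsf E(\hat y)$ |
| $z_j$, $1\le j\le\ell$ | $\zeta_1(\hat z_{j-1})\,\mathsf E(2\mathsf D(\hat z_{j-1}))$ |
| $a$ | $\zeta_1(\hat z_\ell)\,\bar v(\alpha(\tilde y))$ |
| $z_0'$ | $\mathsf E(\hat a)$ |
| $z_j'$, $1\le j\le\ell$ | $\zeta_1(\hat z_{j-1}')\,\mathsf E(2\mathsf D(\hat z_{j-1}'))$ |
| $y^+$ | $\zeta_1(\hat z_\ell)\,\zeta_1(\hat z_\ell')\,\mathsf E(X^+(\tilde y,\tilde a))$ |

Let $r_1:=r^2/200$. For every gate except the one with output $a$, set

$$H_e:=1011/r_1^2,\qquad R_{e,i}:=H_e\|\hat x_e-g_e\|^2.$$

For the gate with output $a$, set $H_e:=\rho$ and, writing $\zeta:=\zeta_1(\hat z_\ell)$,

$$R_{e,i}:=\rho\big(\|\hat a\|^2+0.9\zeta^2\big)-2\zeta\langle\hat a,v_i(\alpha(\tilde y))\rangle.$$

This is the only term that depends on $i$. Let $R_e$ be the average of $R_{e,i}$ over $i$. For the gate with output $a$,

$$R_e=\rho\|\hat a-g_e\|^2+\rho\zeta^2\big(0.9-\|\bar v(\alpha(\tilde y))\|^2\big).\tag{12}$$

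**The components.** Put

$$\eta:=\frac\rho{470J},\qquad \eta_e:=\frac\eta{H_e},\qquad \omega_e(t):=\chi(t-e+1)^3,\qquad \lambda(t):=\chi(t/J-1).$$

Let $\Omega(x):=\sum_z\int_0^{\|z\|}\chi(t'-2)\,dt'$, where $z$ runs over the blocks. Define

$$\begin{aligned}f_i(x):={}&(1-\lambda(t))\Big[\Phi(\hat y)+\sum_{e=1}^J\Big(\omega_e(t)R_{e,i}-\frac{43\eta\,\omega_e(t)}{\omega_e(t)+\eta_e}\Big)\Big]\\&+\lambda(t)\big[\Phi(\hat y^+)+4\eta J\big]-2\eta t+\Omega(x).\end{aligned}\tag{13}$$

In the first half of a period, the gates are switched on one at a time. In the second half they fade out, and the new state replaces the old one.

**Lemma 7** *On $\mathcal E$, each $f_i$ is smooth, and for an absolute constant $C_1$,*

$$\|\nabla^3f_i\|\le C_1,\qquad |f_i-f|+\|\nabla f_i-\nabla f\|\le C_1,\qquad f(0)-\inf f\le C_1\bar\delta.$$

*Proof* All derivatives of $\chi$ vanish at $0$ and $1$. So (13) at $t=2J$ matches the next period at $t=0$ to all orders.

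Each $R_{e,i}$ is bounded and tame, by Lemma 5 and the choice of $\ell$. It involves at most three blocks, and each block occurs in at most three gates. Hence the second and third block derivatives of $\sum_e\omega_eR_{e,i}$ are $\mathcal O(1)$, while its value and first block derivative are $\mathcal O(J)$. At most one $\omega_e$ varies at a time, and the first three derivatives of $\lambda$ are $\mathcal O(1/J)$. The function $\Omega$ is a sum of tame functions of separate blocks.

For the remaining terms, use $|\omega_e^{(j)}|\le C\omega_e^{1-j/3}$ for $j\le3$. This bounds the first three derivatives of $\eta\omega_e/(\omega_e+\eta_e)$ by $C\eta/\eta_e=CH_e\le C$. The first inequality follows.

The second inequality holds because only one gate depends on $i$. For the third, note that $f(0)=\Phi(0)\le0$. By (12), $\sum_e\omega_eR_e\ge-0.15\rho$, so $f\ge-1010\bar\delta-\rho$. Finally, $\rho\le\bar\delta$. □

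**Safe points.** Let $\mathcal U\subset[N]$. At a point $x$, let $\alpha^{\mathcal U}$ be $\alpha(\tilde y)$ with the coordinates in $\mathcal U$ replaced by zero, and put $p:=(\alpha^{\mathcal U},\tilde a)$. We call $x$ *$\mathcal U$-safe* if:

(i) for each $i\in\mathcal U$, the $i$th coordinates of $\mathsf D(\hat y^{(0)})$, $\mathsf D(\hat y^{(1)})$ and $X(\tilde y)$ are at distance more than $8N$ from $\kappa_i$;

(ii) $|\theta_i(p)|\le\tau$ for each $i\in\mathcal U$;

(iii) $\big|\langle\tilde a,u(\alpha^{\mathcal U})\rangle-\sum_{i\notin\mathcal U}\theta_i(p)\big|\le\tau$.

Condition (i) implies $\alpha^{\mathcal U}=\alpha(\tilde y)$.

**Lemma 8** *On $\mathcal E$, if $|\mathcal U|\ge k$ and $x$ is $\mathcal U$-safe, then $\|\nabla f(x)\|>\eta$.*

*Proof* Suppose that $\|\nabla f(x)\|\le\eta$. We derive the contradiction $\partial_sf(x)\le-2\eta$. All fields below are evaluated at $\alpha(\tilde y)$, where Lemma 6(c) applies.

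*First half of the period.* Let $t\in[e-1,e]$ with $e\le J$. The later gates are off, so $f$ depends on $x_e$ only through $\omega_eH_e\|\hat x_e-g_e\|^2+\Omega$. Note that $\|g_e\|\le2$.

If $\|x_e\|\ge3$, the radial derivative of the first term is nonnegative and that of $\Omega$ is $1$. Hence $\|x_e\|<3$, and

$$\nabla_{x_e}f=2\omega_eH_e(x_e-g_e)+\vartheta x_e,$$

where $\vartheta\ge0$, and $\vartheta=0$ unless $\|x_e\|>2$. Taking the inner product with $x_e-g_e$ gives $\omega_e\|x_e-g_e\|\le\eta_e/2$. Therefore $(\omega_e+\eta_e)\|x_e-g_e\|\le6.5\eta_e$. Using (12) for the gate with output $a$, we obtain

$$R_e\le H_e\|x_e-g_e\|^2\le\frac{43\eta\eta_e}{(\omega_e+\eta_e)^2}.$$

Consequently,

$$\partial_sf=-2\eta+\omega_e'\Big(R_e-\frac{43\eta\eta_e}{(\omega_e+\eta_e)^2}\Big)\le-2\eta.$$

*Second half of the period.* For $t\ge J$, formula (13) gives

$$\partial_sf\le-2\eta+\lambda'(t)\Big(\Phi(\hat y^+)-\Phi(\hat y)-\sum_eR_e+47\eta J\Big).$$

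It suffices to prove that

$$\Phi(\hat y)-\Phi(\hat y^+)+\sum_eR_e\ge\rho/10.\tag{14}$$

The gate with output $a$ contributes at least $-0.15\rho$, and the other gates contribute nonnegative terms. If one of the others has $\|\hat x_e-g_e\|>r_1$, it contributes more than $1011$, and (14) holds. So assume that none does.

By induction, Lemma 5(a) applies at each $z_j$ and gives

$$\|\mathsf D(\hat z_0)-\hat y\|\le r_1/r,\qquad \|\mathsf D(\hat z_j)-2\mathsf D(\hat z_{j-1})\|\le r_1/r.$$

Indeed, the vectors being encoded have norm at most $5\cdot2^j$, so they stay in the required ball. The same argument applies to the $z_j'$. Thus $\zeta_1(\hat z_\ell)=\zeta_1(\hat z_\ell')=1$ and

$$\|\tilde y-\hat y\|\le r/100,\qquad \|\tilde a-\hat a\|\le r/100.\tag{15}$$

Write $X:=X(\tilde y)$ and $X^+:=X^+(\tilde y,\tilde a)$, and define

$$B:=\{i:\operatorname{flag}_i(p)=1\},\qquad A_0:=\{i:\operatorname{win}_{2,i}(X)<1\},$$

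$$A_1:=\{i:\operatorname{win}_{2,i}(X)=0\}\setminus B.$$

Safety and (11) give $\mathcal U\subset A_1$. We claim that

$$\Phi(\hat y)\ge10\rho\big(\Psi(|A_0|)-\Psi(N)\big),\qquad \Phi(\hat y^+)\le10\rho\big(\Psi(|A_1|)-\Psi(N)\big).\tag{16}$$

The first inequality is trivial if $\zeta_0(\hat y)=0$. Otherwise, Lemma 5(c), (15) and Lemma 5(a) give $\|X-\mathsf D(\hat y)\|\le1$. Then $\operatorname{win}_{1,i}(\mathsf D(\hat y))=0$ for every $i\in A_0$, which proves it.

For the second, we have $X^+\in[0,W^2]^N$ and $\|\hat y^+-\mathsf E(X^+)\|\le r_1$. Lemma 5 gives $\zeta_0(\hat y^+)=1$ and $\|\mathsf D(\hat y^+)-X^+\|\le1$. Every $i\notin A_1$ has $X_i^+=\kappa_i$, and hence $\operatorname{win}_{1,i}(\mathsf D(\hat y^+))=1$. This proves (16).

If $\beta_A\ne0$, then $A_1\subset A\setminus B\subset A\subset A_0$. Since $|A_1|\ge k$ and the $\gamma_j$ decrease,

$$\Psi(|A_0|)-\Psi(|A_1|)\ge\Psi(|A|)-\Psi(|A\setminus B|)\ge|A\cap B|\,\gamma_{|A|}^2.$$

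Averaging with weights $\beta_A^2$ and using (16), we find

$$\Phi(\hat y)-\Phi(\hat y^+)\ge10\rho\sum_A\beta_A^2\,|A\cap B|\,\gamma_{|A|}^2\ge0.\tag{17}$$

If $\|\hat a-\bar v\|\ge1/2$, then (12) is at least $\rho/10$, and (14) follows.

Otherwise, Lemma 6 and (15) give $\|\tilde a-u\|\le0.62$. So $\|\tilde a\|\le2$ and $\langle\tilde a,u\rangle\ge0.99\cdot0.37>0.36$. By (iii) and (11),

$$0.36\le\tau+\sum_{i\notin\mathcal U}\theta_i(p)\le8N\tau+\langle\tilde a,w_B\rangle.$$

Hence $\|w_B\|\ge0.175$. By Lemma 6(b), the sum in (17) is at least $0.165^2>1/40$. The left side of (14) is then at least $\rho/4-0.15\rho=\rho/10$. □

**Lemma 9** *Run a $(k,Q)$-method on the random instance (13), and let $\mathcal U$ be the set of indices it never uses. With probability at least $9/10$, the event $\mathcal E$ occurs and the output is $\mathcal U$-safe.*

*Proof* By truncating or repeating calls, we may assume that the method always makes exactly $Q$ calls with at most $N-k$ indices. Let $x^1,\dots,x^Q$ be the queried points and $x^{Q+1}$ the output. Let $\mathcal U_j$ be the set of indices not used in calls $1,\dots,j$, and put $\mathcal U_{Q+1}:=\mathcal U_Q$. Call a run *safe* if $x^j$ is $\mathcal U_j$-safe for every $j$, and write $p^j$ for the corresponding $p$.

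*Step 1: the unused keys.* In an *ideal run*, call $j$ is answered from (13) with the windows and flags of all $i\in\mathcal U_j$ replaced by zero. On $\mathcal E$, conditions (i) and (ii) and implication (11) show that this changes no component near a safe point. So on $\mathcal E$ a safe ideal run coincides with the real run.

In the ideal run, the answers do not involve $\kappa_i$ while $i$ is unused. Hence (i) fails at some step with probability at most

$$(Q+1)\cdot N\cdot3\cdot\frac{16N}{W^2}\le0.01.$$

*Step 2: the detector.* The answer to call $j$ involves the detector only through the numbers $\theta_i(g)+\tau\xi_{g,i}$ with $p^j\in\operatorname{supp}\psi_g$. There are at most $N(D+1)$ of these.

Define a *simulated run* as follows. When a pair $(g,i)$ is first needed, say at call $j$, use $\theta_i(p^j)+\tau\xi_{g,i}$ instead, and keep this value afterwards. Condition on the keys, on the method's randomness, and on Gaussian vectors that satisfy $\mathcal E$. By (10), each substitution changes the conditional law of one new number by at most $100D\varsigma/\tau$ in total variation. The ideal and simulated runs can thus be coupled to agree except with probability

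$$QN(D+1)\cdot100D\varsigma/\tau\le C/W\le0.01.$$

*Step 3: the Gaussian vectors.* Let $Z$ be the standard Gaussian vector formed by all coordinates of the $\sqrt d\,u_A$ and $\sqrt d\,w_{A,i}$. Fix a set $\mathcal U'\subset[N]$ and a step $j$. Reveal in advance the keys, the $\xi_{g,i}$, the method's randomness, and all $v_{A,i}$ with $i\notin\mathcal U'$. Revealing these vectors amounts to revealing the projection of $Z$ onto a fixed subspace $\mathcal L$. Stop the simulated run if it tries to use an index in $\mathcal U'$.

Until then, the answer to each call $j'$ is determined by the revealed data and the $2N$ numbers

$$\theta_i(p^{j'}),\qquad \langle\hat a,v_i(\alpha^{\mathcal U_{j'}})\rangle\qquad(i\in[N]),$$

together with those of the earlier calls. The second group supplies the function values of all components. These numbers are adaptively chosen linear functionals of $Z$, and there are at most $2NQ$ of them in total.

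On the event $\mathcal U_j=\mathcal U'$, each expression in (ii) and (iii) is one further functional $\langle l,Z\rangle$. Here $l$ is determined by the earlier information, and

$$\|l\|^2\le16^2(1+101N)/d.$$

Moreover, $l\perp\mathcal L$. For (ii), this holds because the $w_{A,i}$ with $i\in\mathcal U'$ occur in no revealed vector. For (iii), it holds because

$$u_A-\gamma_{|A|}\sum_{i\in A\setminus\mathcal U'}w_{A,i}$$

is uncorrelated with $u_A+w_{A,i}/\gamma_{|A|}$ for every $i\in A\setminus\mathcal U'$.

Project the successive functionals, including $l$, onto $\mathcal L^\perp$ and apply Gram–Schmidt. By rotation invariance, the coordinates of $Z$ along these adaptively chosen orthonormal directions are independent standard normal variables. Therefore $\langle l,Z\rangle^2\le\|l\|^2Y$, where $Y$ is stochastically dominated by a chi-square variable with $2NQ+1$ degrees of freedom. The probability that $\mathcal U_j=\mathcal U'$ and $|\langle l,Z\rangle|>\tau$ is thus at most

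$$\mathbb P\big(Y\ge cd/N^3\big)\le e^{-W}.$$

A union bound over the at most $2^N(Q+1)(N+1)$ choices of set, step and expression shows that (ii) or (iii) fails in the simulated run with probability at most $0.01$.

Adding the three failure probabilities and $\mathbb P(\mathcal E^c)$ proves the lemma. □

*Proof of Theorem 2* Put $\Lambda:=\sqrt{\sigma/L}$, and replace each $f_i$ by

$$x\mapsto\frac{\sigma\Lambda}{C_1}f_i(x/\Lambda).$$

On $\mathcal E$, Lemma 7 shows that the scaled instance satisfies (A1)–(A3) and (4). A $(k,Q)$-method for the scaled instances induces one for (13). By Lemmas 8 and 9, with probability at least $9/10$ the event $\mathcal E$ occurs and the scaled gradient at the output has norm greater than

$$\frac{\sigma\eta}{C_1}\ge\frac{c\,\sigma\rho}{\ln(NQ)}.$$

By averaging, some fixed instance in $\mathcal E$ has this property with probability at least $9/10$ over the method's randomness. Its dimension is at most $(NQ)^C$, since $NQ\ge2$. □

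### 2.3 Proof of Corollaries 3 and 4

*Proof of Corollary 3* By (3), the expected error is at most $\min\{k/N,V^{1/3}\}$ times a constant that depends on $L,\sigma,\Delta$. We have $V\le1/(N-k)$ always, and $V\le2k/N^2$ for $k\le N/2$. This gives (a).

For (b), Theorem 2 and Remark 1(i) show that $\min\{k/N,V^{1/3}\}$ is at most $\varepsilon\ln(NQ)$ times such a constant. Now use $V\ge k/N^2$. □

*Proof of Corollary 4* The functions $f_i-f$ sum to zero, so (4) gives

$$|f_{\mathcal S}-f|\le\frac{2k\nu}{N-2k}\le\frac{4k\nu}N.$$

The starting point therefore satisfies (A3) with $\Delta=9k\nu/N$, and choosing it requires no member of $\mathcal R$. Theorem 1, with $\delta=9k/N$ and $V\le2k/N^2$, yields the first claim.

For the second, apply Theorem 2 with $\Delta=\nu$ and $k=\lfloor\sqrt N\rfloor$. Then $\rho\ge cN^{-1/2}$, whereas the required accuracy is at most $C\sigma N^{-2/3}$. Hence $\ln(NQ)\ge cN^{1/6}$. □

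## 3 Conclusion

For fixed problem constants and a sufficiently large polynomial oracle budget, we have determined, up to one logarithm, the dimension-free cost of leaving $k$ components of a nonconvex finite sum undifferentiated. In the worst case, an accuracy $\varepsilon$ requires derivatives of all but a vanishing fraction of the data until $N$ reaches about $\varepsilon^{-3}$. Exact function values do not change this.

Some questions remain open. Our lower bound does not grow with $\delta$ beyond $\delta=1$, so the dependence on a large initial gap is not settled. The dimension of the hard instance is a polynomial of high degree in $NQ$, and we have not optimized the number of evaluations in Algorithm 1. Finally, we do not know whether the rate $k^{2/3}/N$ of Corollary 4 is optimal in the global oracle model.
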